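# Sharp Moment Conditions and a Lower Bound for Cross-Validation in Kernel Estimation of a Smooth Regression Function

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how many moments are needed for cross-validation to select a window that is asymptotically optimal, in probability, for kernel regression. The design is univariate and random, the design density and regression function are smooth, the leading bias term is not zero, and the search includes all windows of order $n^{-1/5}$. If the conditional $p$th absolute moment of the error is known only to lie in $L^r$, optimality is guaranteed if and only if $p\ge\max\{5/3,(8+2/r)/5\}$. For errors independent of the design, a tail of order $u^{-5/3}$ suffices. Under any weaker tail bound, no estimator can guarantee an efficiency above an explicit constant $1-R^2$ relative to the best window. Cross-validation guarantees this constant under a first moment alone.

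## 1. Introduction

Suppose $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and identically distributed pairs of real variables, with $E|Y|<\infty$. Put $\mu(x)=E(Y\mid X=x)$, $\Delta=Y-\mu(X)$ and $\Delta_i=Y_i-\mu(X_i)$. The estimator of Nadaraya [13] and Watson [15], with kernel $K$ and window $h$, is

$$\hat\mu_n(x\mid h)=\sum_jY_jK\{(x-X_j)/h\}\Big/\sum_jK\{(x-X_j)/h\}.$$

Let $\hat\mu_{ni}$ be the version computed without the $i$th pair. For a compact interval $A$, the cross-validatory criterion and the loss are

$$\alpha_n(h)=n^{-1}\sum_{X_i\in A}\{Y_i-\hat\mu_{ni}(X_i\mid h)\}^2,\qquad \beta_n(h)=n^{-1}\sum_{X_i\in A}\{\hat\mu_n(X_i\mid h)-\mu(X_i)\}^2 .$$

If $\hat h$ minimises $\alpha_n$ over a range $H_n$, its efficiency is

$$\mathrm{eff}_n=\inf_{h\in H_n}\beta_n(h)\big/\beta_n(\hat h).$$

Cross-validation is asymptotically optimal if $\mathrm{eff}_n\to1$ in probability.

Hall [6] proved optimality for the rectangular kernel and windows of order $n^{-1/5}$, assuming a bounded conditional fourth moment. He accepted the restriction on the kernel in order to avoid moments of high order, which he considered a serious drawback in a practical method. Our aim is to find how far his moment condition can be lowered, and whether another method could go lower.

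Set $\mu_p(x)=E(|\Delta|^p\mid X=x)$. We show that, under standard smoothness conditions, the assumption $\mu_p\in L^r$ guarantees optimality precisely when

$$p\ge p(r)\equiv\max\{5/3,\ (8+2/r)/5\}.\tag{1.1}$$

Thus the critical order is 2 for an unconditional moment and $5/3$ for a bounded conditional moment. Below $5/3$ the obstruction applies to every estimator. For errors independent of the design we find its exact size, and show that cross-validation attains the resulting bound.

The earlier optimality theorems known to us assume at least four moments. Härdle and Marron [9] assume conditional moments of all orders. In return they obtain almost sure convergence, in several dimensions and with little smoothness, which we do not attempt. Li [10] and Andrews [1] treat finite families of linear estimators, and Li and Racine [11] treat local linear estimators. Wong [16] proves consistency under a fourth moment, and Härdle, Hall and Marron [8] give rates of convergence for the selected window. Peng and Yao [14] discuss local regression with infinite variance. Han and Wellner [7] show, for least squares over a function class, that heavy tails do more harm when the errors may depend on the design.

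Our examples use two known devices. One is to move a mean by an atom too rare to be observed, as in Bahadur and Savage [3] and Devroye, Lerasle, Lugosi and Oliveira [5, Theorem 3.1]. The other is to combine perturbations for many sample sizes into one distribution; see Antos, Györfi and Kohler [2].

## 2. Results

Let $K$ be a symmetric density which vanishes outside $[-\frac12,\frac12]$ and is continuous and non-increasing on $[0,\frac12]$. The rectangular and Epanechnikov kernels are examples. On a closed $\varepsilon$-neighbourhood $A^\varepsilon$ of $A$, assume that $X$ has a positive, continuously differentiable density $f$, and that $\mu$ has two continuous derivatives. Define

$$g=f^{-1}\big(f'\mu'+\tfrac12f\mu''\big)\int u^2K(u)\,du,$$

$$c_0=\int_Af,\qquad c_2=\int_Ag^2f,\qquad c_3=\int_Agf,\qquad R=c_3/(c_0c_2)^{1/2}.$$

We assume that $c_2>0$ and $P(X\in A,\ \Delta\ne0)>0$. The leading bias is $h^2g$, and $R^2$ is the proportion of its integrated square that a constant can account for.

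Let $H_n$ be a compact interval with

$$H_n\subseteq[n^{-1+\delta},\delta_n],$$

where $\delta>0$, and $\delta_n\to0$ arbitrarily slowly. We allow $\hat h$ to be any point of $H_n$ at which $\alpha_n$ is within $n^{-1}$ of its infimum. All these conditions are in force throughout.

The negative results require also that $H_n$ be *wide*. This means that for each $\lambda>1$ it contains $[\lambda^{-1}n^{-1/5},\lambda n^{-1/5}]$ for all large $n$.

Since the variance may be infinite, the leading term of our expansions is random. Put

$$S_n=n^{-1}\sum_{X_i\in A}\frac{\Delta_i^2}{f(X_i)}\int K^2,\qquad D_n(h)=(nh)^{-1}S_n+c_2h^4 .$$

**Theorem 1.** *Let $1\le r\le\infty$ and $p\ge p(r)$, and suppose $\mu_p\in L^r(A^\varepsilon)$. Then, uniformly in $h\in H_n$,*

$$\alpha_n(h)=n^{-1}\sum_{X_i\in A}\Delta_i^2+\{1+o_p(1)\}D_n(h),\qquad \beta_n(h)=\{1+o_p(1)\}D_n(h).$$

*Consequently $\mathrm{eff}_n\to1$ in probability.*

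If $EY^2<\infty$ we may take $r=1$ and $p=2$, and $S_n$ converges to $\int K^2\int_A\mu_2$. Both theorems of [6] therefore hold with a finite second moment in place of a bounded conditional fourth moment. The next result shows that (1.1) cannot be improved for any $r$.

**Theorem 2.** *Let $1\le r\le\infty$ and $1\le p<p(r)$, and let $H_n$ be wide. There is a distribution satisfying the standing conditions, with $\mu_p\in L^r(A^\varepsilon)$, for which $\mathrm{eff}_n\to0$ in probability along a subsequence.*

For errors independent of the design we can say exactly how much is lost.

**Theorem 3.** *Suppose $\Delta$ is independent of $X$. With no moment assumed beyond the first,*

$$\mathrm{eff}_n\ge1-R^2-o_p(1).$$

*If also $P(|\Delta|>u)=O(u^{-5/3})$ as $u\to\infty$, then $\mathrm{eff}_n\to1$ in probability.*

**Theorem 4.** *Fix a design distribution and a regression function $\mu_0$ satisfying the standing conditions, with $R\ne0$, and let $H_n$ be wide. Let $\Psi$ be positive and non-increasing, with $\limsup_{u\to\infty}u^{5/3}\Psi(u)=\infty$. For any sequence of estimators $\tilde\mu_n$ there is a distribution with this design such that $\mu-\mu_0$ is constant, $\Delta$ is independent of $X$, $P(|\Delta|>u)=O\{\Psi(u)\}$, and, along a subsequence,*

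$$\inf_{h\in H_n}\beta_n(h)\le\{1-R^2+o_p(1)\}\;n^{-1}\sum_{X_i\in A}\{\tilde\mu_n(X_i)-\mu(X_i)\}^2 .$$

The estimator in Theorem 4 need not be of kernel type, and it may use knowledge of $f$, $\mu_0$ and $\Psi$. In particular, consider the best efficiency that a window selector can guarantee for independent errors with tail $O(\Psi)$. It equals 1 if $\Psi(u)=O(u^{-5/3})$, and $1-R^2$ otherwise. Cross-validation attains it in both cases. For a uniform design and a quadratic regression function, $R^2=1$.

The two parts of (1.1) have a heuristic explanation. A sample may miss rare errors which move the mean by $n^{-1+1/p}$. This exceeds the bias, $n^{-2/5}$, when $p<5/3$. Within a single window of width $n^{-1/5}$, missed errors may move the sum of the responses by $n^{(4+1/r)/(5p)}$. This exceeds $n^{1/2}$ when $p<(8+2/r)/5$, and that one window then dominates the criterion. For $5/3\le p<p(r)$ we prove failure only for cross-validation, and leave open whether another selector succeeds.

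## 3. Proofs

Write $\sum^*$ for summation over indices whose design points lie in $A$. Set $\langle x,y\rangle=n^{-1}\sum_i^*x_iy_i$ and $\|x\|^2=\langle x,x\rangle$, identifying a function with its values at the $X_i$. Let $\mathscr F_n$ be the $\sigma$-field of the design points, $1(\cdot)$ an indicator, and $c,C$ generic positive constants.

Theorems 1 and 3 are proved together, as *Case 1* and *Case 2* respectively. In Case 1 we may lower $r$ and $p$, and so assume that

$$1\le r\le6,\qquad p=(8+2/r)/5\in[5/3,2].$$

We may also assume that $\delta\le3/5$ and $\delta_n\ge n^{-1/5}$.

Let $\ell$ run over those numbers $2^jn^{-1/5}$, $j\ge0$, which are less than $2\delta_n$. Put $J_\ell=[n^{-1+\delta},\ell]$ for the first of them and $J_\ell=[\ell/2,\ell]$ for the others. These blocks cover $H_n$. Let $\partial_\ell$ be the set of points within $\ell$ of an endpoint of $A$.

Part (I) contains three lemmas, part (II) bounds the remainder terms, and part (III) deduces Theorems 1 and 3. Parts (IV) and (V) prove Theorems 4 and 2.

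**(I)** For a function $w$ on a compact interval, define

$$\mathrm{var}_q(w)=\sup\Big\{\sum_s|w(h_s)-w(h_{s-1})|^q\Big\}^{1/q},$$

the supremum being over finite increasing sequences. Put $[w]=\sup|w|+\mathrm{var}_2(w)$. Then $\mathrm{var}_2\le\mathrm{var}_1$, and

$$\mathrm{var}_2(w)^2\le2\sup|w|\;\mathrm{var}_1(w).\tag{3.1}$$

At the critical value of $p$ we cannot afford a logarithmic factor in the maximal inequality, so we use the following.

**Lemma 1.** *Let $U_1,\dots,U_n$ be independent with zero means, let $1\le q\le2$, and let $w_i,w_{ij}$ be non-random right continuous functions on a compact interval. For an absolute constant $C$,*

$$E\sup_h\Big|\sum_iw_i(h)U_i\Big|^q\le C\sum_i[w_i]^qE|U_i|^q,$$

$$E\sup_h\Big|\sum_{i\ne j}w_{ij}(h)U_iU_j\Big|^q\le C\sum_{i\ne j}[w_{ij}]^qE|U_i|^qE|U_j|^q .$$

*Proof.* We use two known inequalities.

- A polynomial $T$ of degree at most two in independent random signs satisfies $ET^4\le81(ET^2)^2$ (Bonami [4]).
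- If $E(T_b-T_a)^4\le(\Gamma_b-\Gamma_a)^2$ for $0\le a<b\le N$, where $\Gamma_b$ is non-decreasing, then $E\max_b(T_b-T_0)^4\le C(\Gamma_N-\Gamma_0)^2$ with $C$ absolute (Móricz [12, Theorem 1]).

We prove the second assertion; the first follows by the same steps. It suffices to sum over $i<j$. Let $(U_i')$ be an independent copy of $(U_i)$, and put $a_i=U_i-U_i'$. The form in the $U_i$ is the conditional expectation of the same form in the $a_i$. By Jensen's inequality and symmetry we may replace $U_i$ by $\sigma_ia_i$, where the $\sigma_i$ are independent random signs.

Condition on the $a_i$, and call the resulting form $T(h)$. Let $\Gamma(h)$ be the sum of $a_i^2a_j^2\,\mathrm{var}_2(w_{ij})^2$, with the variation taken only up to $h$. Then $E\{T(h')-T(h)\}^2\le\Gamma(h')-\Gamma(h)$ for $h<h'$. Apply the two inequalities on finite sets of values of $h$, and use right continuity. This gives

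$$E\sup_h|T(h)|^q\le C\Big(\sum a_i^2a_j^2[w_{ij}]^2\Big)^{q/2}\le C\sum|a_ia_j|^q[w_{ij}]^q .$$

Now average over the $a_i$. ∎

Put $K_{ij}=K\{(X_i-X_j)/h\}$ for $i\ne j$, and $K_{ii}=0$. For $X_i\in A$ define

$$N_i=\sum_jK_{ij},\qquad W_{ij}=K_{ij}/N_i,\qquad B_i=\sum_jW_{ij}\{\mu(X_j)-\mu(X_i)\}.$$

With $\phi$ equal to either 1 or $g$, set

$$w_{ij}=nhW_{ij},\qquad w'_{jj'}=nh\sum\nolimits_i^*W_{ij}W_{ij'},\qquad u_j=\sum\nolimits_i^*W_{ij}\phi(X_i).$$

These are right continuous functions of $h$, and $[\,\cdot\,]$ now refers to $J_\ell$. On $J_\ell$, the weights $w$ and $w'$ vanish unless their two design points are within $\ell$ of each other and of $A$.

**Lemma 2.** *On an $\mathscr F_n$-measurable event with probability tending to one, the following hold uniformly in $\ell$, in $h\in J_\ell$ and in the indices.*

(a) $N_i=\{1+o(1)\}nhf(X_i)$.

(b) $[w_{ij}]+[w'_{jj'}]\le C$, *and* $w'_{jj}=f(X_j)^{-1}\int K^2+o(1)$ *if* $X_j\in A\setminus\partial_\ell$.

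(c) $B_i=h^2g(X_i)+o(\ell^2)$ *and* $[B_i]=o(\ell^{3/2})$.

(d) $|u_j|\le C$ *and* $[u_j]\le C\ell^{-1/4}$.

*Proof.* Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$. With probability tending to one, for all $h\ge n^{-1+\delta}$, every interval $I\subseteq A^\varepsilon$ of length at most $4h$ contains $n\int_If+O\{(nh\log n)^{1/2}\}$ design points. We work on this event. If $\varphi$ vanishes outside such an interval, integration by parts gives

$$\Big|\sum_i\varphi(X_i)-n\int\varphi f\Big|\le C\,\mathrm{var}_1(\varphi)\,(nh\log n)^{1/2},$$

the variation being taken over the line. Put $\rho=h+n^{-\delta/3}$. This bound and Taylor expansion yield

$$N_i=nhf(X_i)\{1+O(\rho)\},\qquad B_i=h^2\{g(X_i)+o(1)\}+O\{(hn^{-1}\log n)^{1/2}\},$$

and

$$\begin{aligned}w_{ij}&=K_{ij}/f(X_i)+O(\rho),\\ w'_{jj'}&=\frac1{f(X_j)}\int K(u)\,K\Big(u+\frac{X_j-X_{j'}}h\Big)1(X_j+hu\in A)\,du+O(\rho).\end{aligned}\tag{3.2}$$

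Since $\ell\ge n^{-1/5}$, all assertions not involving $[\,\cdot\,]$ follow.

On a range $[h_1,2h_1]$, both $K_{ij}$ and $1/N_i$ are monotone. Hence $W_{ij}$ has supremum and total variation at most $C/(nh_1)$. It vanishes there unless $|X_i-X_j|\le h_1$. Therefore $w$, $w'$ and $u$ have total variation at most $C$ on this range, and $B_i$ has total variation at most $Ch_1$. This proves (b) and (d) on all blocks but the first.

On the first block, $w$, $w'$ and $u$ have total variation $O(\log n)$, which proves (d). The main terms in (3.2) have total variation $O(1)$, because for each $u$ every factor of the integrand does. The remainders have supremum $O(n^{-\delta/3})$ and total variation $O(\log n)$. So (b) follows from (3.1).

Finally, on every block $B_i-h^2g(X_i)$ has supremum $o(\ell^2)$ and total variation $O(\ell)$. Another use of (3.1) gives (c). ∎

From now on, expectations involving these weights are restricted to the event in Lemma 2, and Lemma 1 is applied conditionally on $\mathscr F_n$.

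We next truncate the errors at a quantile of their own distribution. Let $k=k_n\to\infty$ with $k\le\log n$, and put

$$Z=|\Delta|1(X\in A),\qquad t=\inf\{u\ge0:P(Z>u)\le k/n\},$$

$$\psi(u)=\max\{-t,\min(u,t)\},\qquad L=\Delta-\psi(\Delta),\qquad \xi=\psi(\Delta)-E\{\psi(\Delta)\mid X\}.$$

Let $m_n=0$ in Case 1 and $m_n=E\psi(\Delta)$ in Case 2. Define $e$ and $\zeta$ by

$$e=\Delta-m_n=\xi+\zeta.$$

Then $\zeta=L-E(L\mid X)$ in Case 1, and $\zeta=L$ in Case 2. In Case 2 we have $P(L\ne0)\le k/(c_0n)$, so $m_n=-EL\to0$. Subscripts denote sample values of these variables. Set

$$V=\sum\nolimits_i^*\Delta_i^2,\qquad v=nE\{\min(Z,t)^2\},\qquad G_\ell=v+n^2\ell^5 .$$

Note that $nE\{\xi^21(X\in A)\}\le v$. Divide $A$ into consecutive intervals $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter, and put $b_s=nE\{|\zeta|1(X\in I_s)\}$.

**Lemma 3.** *Let $k\to\infty$ sufficiently slowly. With probability tending to one, $V\ge cn$ and*

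$$n^2hD_n(h)\ge c(V+G_\ell)\quad\text{for all }\ell\text{ and }h\in J_\ell.\tag{3.3}$$

*Uniformly in $h$,*

$$n^{-1}\sum\nolimits_i^*|\zeta_i|=o_p\{D_n(h)^{1/2}\}.\tag{3.4}$$

*There are numbers $\eta_\ell=\eta_\ell(n)$ with $k\sum_\ell\eta_\ell^{1/2}\to0$ such that, for all intervals $I\subseteq A^\varepsilon$ of length at most $2\ell$,*

$$nE\{\xi^21(X\in I)\}\le C\eta_\ell G_\ell,\tag{3.5}$$

*and, in Case 1,*

$$nE\{|\Delta|^p1(X\in I)\}\le C\eta_\ell G_\ell^{p/2},\qquad\sum_sb_s^2\le Ck\eta_\ell G_\ell.\tag{3.6}$$

*Proof.* Since $P(Z>0)>0$, the level $t$ is eventually bounded away from zero, so $v\ge cn$. Also $P(Z\ge t)\ge k/n$, so $v\ge kt^2$. The sum $\sum_i\min(Z_i,t)^2$ is at most $V$. It has mean $v$ and variance at most $t^2v\le v^2/k$. Hence $P(V\ge v/2)\to1$, which gives $V\ge cn$ and (3.3). In particular, with probability tending to one,

$$D_n(h)\ge cG_\ell/(n^2\ell)\ge c\ell^4\ge cn^{-4/5}\qquad(h\in J_\ell).\tag{3.7}$$

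In Case 1, let $t^0\le t$ be the level corresponding to $k=\log n$, and put

$$\chi_n(x)=E\{|\Delta|^p1(|\Delta|>t^0)\mid X=x\}.$$

Since $P(Z>t^0)\to0$, we have $\int_A\chi_nf\to0$. As $\chi_n\le\mu_p\in L^r$ and $r<\infty$, it follows that

$$\tau_n\equiv\|\chi_n\|_{L^r(A)}+\sup_{I\subseteq A^\varepsilon,\ |I|\le4\delta_n}\|\mu_p\|_{L^r(I)}\to0 .$$

In Case 2 put $\tau_n=0$. We require that $k^2(\tau_n+\delta_n)\to0$. With $z=n^{1/5}\ell\ge1$, define $\eta_\ell=\tau_nz^{-2}+\ell$. Then $k\sum_\ell\eta_\ell^{1/2}\to0$.

In Case 2, the left side of (3.5) is at most $C\ell v$, by independence. Only $O_p(k)$ of the terms in (3.4) are non-zero, and each is at most $V^{1/2}$. Since $n^2D_n\ge cV/\delta_n$, (3.4) follows.

In Case 1, the relation between $p$ and $r$ and the bound $G_\ell\ge nz^5$ give

$$n\ell^{1-1/r}=n^{p/2}z^{1-1/r}\le z^{-2}G_\ell^{p/2}.\tag{3.8}$$

Hölder's inequality now yields the first part of (3.6). That implies (3.5), because $\psi(\Delta)^2\le t^{2-p}|\Delta|^p$ and $t^2\le G_\ell$.

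Next put $x_s=n\int_{I_s}\chi_nf$ and $y_s=nP(L\ne0,\ X\in I_s)$. Then $b_s\le2x_s^{1/p}y_s^{1-1/p}$ and $\sum y_s\le k$. Write $|x|_q$ for the $q$-norm of the sequence $(x_s)$. Since $2/(2-p)\ge6\ge r$, Hölder's inequality gives

$$\sum_sb_s^2\le4k^{2-2/p}|x|_{2/(2-p)}^{2/p}\le4k|x|_r^{2/p}\le Ck\,(n\ell^{1-1/r}\tau_n)^{2/p}.$$

With (3.8) this proves the second part of (3.6). Finally,

$$E\sum\nolimits_i^*|\zeta_i|\le C(n\tau_n)^{1/p}k^{1-1/p}=o(n^{3/5}),$$

and (3.4) follows from (3.7). ∎

**(II)** In this part each moment bound is used in Markov's inequality and then summed over $\ell$. All resulting $o_p$ terms are therefore uniform in $h$. Write $e=e^{\rm in}+e^{\rm out}$, according as the design point is inside or outside $A$.

**(II.i)** *The ends of $A$.* The quantities $n^2h\langle e,We^{\rm out}\rangle$ and $n^2h\|We^{\rm out}\|^2$ are quadratic forms in those $e_j$ for which $X_j\in\partial_\ell$. Their weights satisfy Lemma 2(b). Let $Q$ be the off-diagonal part of either form. In Case 1, Lemma 1 and (3.6) give

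$$E\sup_{J_\ell}|Q|^p\le C\eta_\ell^2G_\ell^p,\qquad E\Big(\sum_{X_j\in\partial_\ell}e_j^2\Big)^{p/2}\le C\eta_\ell G_\ell^{p/2}.$$

In Case 2, with probability $1-O(k\delta_n)$ we have $e_j=\xi_j$ whenever $X_j$ lies in some $\partial_\ell$. By (3.5), the same bounds hold for $\xi$, with 2 in place of $p$. In both cases (3.3) gives

$$|\langle e,We^{\rm out}\rangle|+\|We^{\rm out}\|^2+(n^2h)^{-1}\sum_{X_j\in\partial_\ell}e_j^2=o_p(D_n).\tag{3.9}$$

**(II.ii)** *Quadratic terms within $A$.* Let $\omega$ be the symmetrised version of $w$ or $w'$, and put $Q(x,y)=\sum^*_{i\ne j}\omega_{ij}x_iy_j$. Then

$$Q(e,e)=Q(\xi,\xi)+2Q(\zeta,\xi)+Q(\zeta,\zeta).$$

By Lemma 1 and (3.5),

$$E\sup_{J_\ell}Q(\xi,\xi)^2\le Cn^2E\{\xi_1^2\xi_2^2\,1(X_1\in A,\ |X_1-X_2|\le\ell)\}\le C\eta_\ell G_\ell^2 .$$

Let $T_i=\sup_{J_\ell}|\sum^*_{j\ne i}\omega_{ij}\xi_j|$, which does not involve $Y_i$. By Lemma 1,

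$$E(T_i^2\mid X_i,Y_i)\le CnE\{\xi^21(X\in A,\ |X-X_i|\le\ell)\mid X_i\}.\tag{3.10}$$

In Case 1, put $v_s=nE\{\xi^21(X\in I_{s-1}\cup I_s\cup I_{s+1})\}$, so that $\sum v_s\le3v$. From (3.10), (3.6) and the Cauchy–Schwarz inequality,

$$E\sup_{J_\ell}|Q(\zeta,\xi)|\le E\sum\nolimits_i^*|\zeta_i|T_i\le C\sum_sb_sv_s^{1/2}\le C(k\eta_\ell)^{1/2}G_\ell,$$

$$E\sup_{J_\ell}|Q(\zeta,\zeta)|\le C\sum_sb_s(b_{s-1}+b_s+b_{s+1})\le Ck\eta_\ell G_\ell .$$

In Case 2, with probability $1-O(k^2\delta_n)$ no two design points in $A$ with $L_i\ne0$ are within $2\delta_n$ of each other. Then $Q(\zeta,\zeta)=0$ for all $h$. Furthermore $|Q(\zeta,\xi)|\le V^{1/2}\sum_i^*1(L_i\ne0)T_i$. By (3.10) and (3.5), the last sum has mean at most $Ck(\eta_\ell G_\ell)^{1/2}$.

In both cases, therefore, $Q(e,e)=o_p(V+G_\ell)=o_p(n^2hD_n)$.

The diagonal part of $\|We^{\rm in}\|^2$ is $(n^2h)^{-1}\sum^*w'_{jj}e_j^2$. By Lemma 2(b), (3.9) and the fact that $nm_n^2=o_p(V)$, it equals $(nh)^{-1}S_n+o_p(D_n)$. Using (3.9) again, we obtain

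$$\langle e,We\rangle=o_p(D_n),\qquad\|We\|^2=(nh)^{-1}S_n+o_p(D_n).\tag{3.11}$$

**(II.iii)** *Linear terms.* We have $\langle We^{\rm in},\phi\rangle=n^{-1}\sum^*u_j(\xi_j+\zeta_j)$. The contribution of $\zeta$ is $o_p(D_n^{1/2})$, by (3.4). By Lemmas 1 and 2(d),

$$E\sup_{J_\ell}\Big(n^{-1}\sum\nolimits_j^*u_j\xi_j\Big)^2\le C\ell^{-1/2}v/n^2\le C\ell^{1/2}\,G_\ell/(n^2\ell),$$

and $\sum_\ell\ell^{1/2}\to0$.

Similarly $\langle\zeta,B\rangle=o_p(D_n)$, by (3.4), (3.7) and the bound $|B_i|\le C\ell^2$. By Lemmas 1 and 2(c),

$$E\sup_{J_\ell}\langle\xi,B\rangle^2=o(1)\,\frac{v\ell^3}{n^2}=o(1)\,\frac{v\,n^2\ell^5}{(v+n^2\ell^5)^2}\Big(\frac{G_\ell}{n^2\ell}\Big)^2 .$$

The fractions $vn^2\ell^5/(v+n^2\ell^5)^2$ have a bounded sum, since $\ell$ runs through a geometric progression. With (3.7) and (3.9), these estimates give

$$\langle e,B\rangle=o_p(D_n),\qquad|\langle We,1\rangle|+|\langle We,g\rangle|=o_p(D_n^{1/2}).\tag{3.12}$$

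**(III)** *Proof of Theorems 1 and 3.* Define

$$M_n(h,y)=D_n(h)+2c_3h^2y+c_0y^2 .$$

Lemma 2(c) and (3.7) give $\|B-h^2g\|=o_p(D_n^{1/2})$. Also $\|1\|^2\to c_0$, $\|g\|^2\to c_2$ and $\langle g,1\rangle\to c_3$ in probability. By (3.11) and (3.12), uniformly in $h$ and in real $y$,

$$\|B+We+y\|^2=M_n(h,y)+o_p(D_n+y^2).$$

The rows of $W$ sum to one, so $Y_i-\hat\mu_{ni}(X_i)=(e-B-We)_i$. Hence

$$\alpha_n(h)=\|e\|^2+\{1+o_p(1)\}D_n(h).\tag{3.13}$$

For the full estimator,

$$\hat\mu_n(X_i)-\mu(X_i)=(B+We)_i+m_n+\frac{K(0)}{K(0)+N_i}\,(e-B-We)_i .$$

Since $\|e\|^2=O_p(nhD_n)$ and $nh\ge n^\delta$, the last term has norm $o_p(D_n^{1/2})$. Thus, uniformly in $h$ and $y$,

$$\|\hat\mu_n-\mu-y\|^2=M_n(h,m_n-y)+o_p\{D_n+(m_n-y)^2\}.\tag{3.14}$$

In Case 1 we have $m_n=0$. Theorem 1 follows from (3.13) and (3.14), because $n^{-1}=o_p(\inf D_n)$.

We turn to the first assertion of Theorem 3, in which we may assume $R^2<1$. Let $h_*$ minimise $D_n$ over $H_n$. Write

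$$h=zh_*,\qquad a=S_n/(c_2nh_*^5),\qquad x=(c_0/c_2)^{1/2}m_n/h_*^2 .$$

Then $D_n(h)=c_2h_*^4(a/z+z^4)$ and $M_n(h,m_n)=c_2h_*^4F(z)$, where

$$F(z)=a/z+z^4+2Rxz^2+x^2 .$$

Since $h_*$ is a minimiser over an interval, $(z-1)(4-a)\ge0$ whenever $zh_*\in H_n$. It follows that

$$D_n(zh_*)/D_n(h_*)\ge(4/z+z^4)/5 .$$

The right side has its unique minimum, 1, at $z=1$. So (3.13) implies that $\hat h/h_*\to1$ in probability.

Now $M_n(h,m_n)\ge(1-|R|)(D_n+c_0m_n^2)$. By (3.14), $\beta_n(h)/M_n(h,m_n)\to1$ uniformly in probability, and so $\beta_n(\hat h)/M_n(h_*,m_n)\to1$. It remains to show that $F(z)\ge\sigma F(1)$ for $zh_*\in H_n$, where $\sigma=1-R^2$. Completing the square in $x$, and using $0\le\sigma\le1$,

$$\begin{aligned}F(z)-\sigma F(1)&=(Rx+z^2-\sigma)^2+2\sigma z^2-\sigma^2-\sigma+a/z-\sigma a\\&\ge\sigma(2z^2-2+a/z-a)\\&=\sigma z^{-1}(z-1)\{2z(z+1)-a\}.\end{aligned}$$

If $z>1$ then $a\le4<2z(z+1)$. If $z<1$ then $a\ge4>2z(z+1)$. The right side is therefore non-negative, as required.

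For the second assertion, Theorem 1 applies if $E\Delta^2<\infty$. Otherwise $S_n\to\infty$ in probability, and we may choose $k$ so that $k/S_n\to0$ in probability. Then

$$|m_n|\le\int_t^\infty P(|\Delta|>u)\,du\le C\int_0^\infty\min(k/n,u^{-5/3})\,du\le C(k/n)^{2/5},$$

whereas $\inf D_n\ge c(S_n/n)^{4/5}$. Hence $m_n^2=o_p(\inf D_n)$, and (3.13) and (3.14) give optimality. ∎

**(IV)** *Proof of Theorem 4.* Changing the sign of $Y$ if necessary, assume $c_3>0$.

We define constants inductively, starting from $u_1=4$ and $n_1=\rho_1=1$. For $j\ge2$ let

$$\Theta_j=\{j^{2i}u_{j-1}:1\le i\le j\},\qquad\bar\theta_j=\max\Theta_j .$$

Given $u_j>u_{j-1}$, put

$$n_j=\big\lfloor\{u_j/(2j\bar\theta_j)\}^{5/3}\big\rfloor,\qquad\rho_j=n_j^{-2/5},\qquad\pi_j=1/(jn_j).$$

Then $\bar\theta_j\rho_j/\pi_j\le u_j/2$. By the hypothesis on $\Psi$, there are arbitrarily large $u_j$ for which

$$\pi_j\le\Psi(u_j),\qquad n_j\ge2n_{j-1},\qquad\bar\theta_j\rho_j\le2^{-j}\rho_{j-1}.$$

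We take such a $u_j$, large enough also for (3.15) below.

Let $X$, $U$ and $\nu$ be independent, with $U$ uniform on $[-1,1]$, $P(\nu=j)=\pi_j$ for $j\ge2$, and $\nu=1$ otherwise. For $\theta\in\prod_j\Theta_j$ set

$$Y=\mu_0(X)+U+\sum_{j\ge2}\theta_j\rho_j\pi_j^{-1}1(\nu=j).$$

Then $\mu-\mu_0=\sum\theta_j\rho_j\le\frac12$, and $\Delta$ is independent of $X$. On $\{\nu<j\}$ we have $|\Delta|\le u_{j-1}$. So for $u_{j-1}\le u<u_j$,

$$P(|\Delta|>u)\le P(\nu\ge j)\le2\pi_j\le2\Psi(u).$$

Fix $j$, and let a prime refer to the model in which the terms of index $j$ and higher are deleted. Its errors are bounded by $u_{j-1}$. Thus (3.14) applies to it with $m_n=0$, and $S_n'\le Cu_{j-1}^2$. Here and below, $C$ does not depend on $j$ or $\theta$.

Put $y=\theta_jn^{-2/5}$ and $h=(c_3y/c_2)^{1/2}$. Since $H_n$ is wide, it contains $h$ for large $n$. We have

$$M_n'(h,-y)=c_0(1-R^2)y^2+(nh)^{-1}S_n',$$

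$$(nh)^{-1}S_n'\le Cu_{j-1}^2\theta_j^{-5/2}y^2\le Cj^{-5}y^2 .$$

There are only finitely many values of $(\theta_2,\dots,\theta_j)$. We may therefore take $n_j$ so large that for each of them, when $n=n_j$, we have $h\in H_n$ and, with probability at least $1-1/j$,

$$\|\hat\mu_n'(\cdot\mid h)-\mu'-y\|\le\big[\{c_0(1-R^2)\}^{1/2}+C/j\big]y,\qquad\|1\|\ge c_0^{1/2}(1-1/j).\tag{3.15}$$

This completes the construction.

Now let the $\theta_j$ be independent and uniform on the sets $\Theta_j$, and take $n=n_j$. Let $\tilde\mu_n'$ be the given estimator applied to the primed sample. Let $T$ be the average of $\tilde\mu_n'-\mu'$ over the design points in $A$. Then $T$ is independent of $\theta_j$.

The inequality $|T-y|<(1-1/j)y$ places $T/y$ in $(1/j,\,2-1/j)$. Successive members of $\Theta_j$ have ratio $j^2\ge2j-1$, so for given $T$ at most one value of $\theta_j$ satisfies it. Hence, with probability at least $1-1/j$,

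$$\|\tilde\mu_n'-\mu'-y\|\ge\|1\|\,|T-y|\ge\|1\|(1-1/j)y.\tag{3.16}$$

The primed and unprimed samples coincide with probability at least $1-2n_j\pi_j=1-2/j$. Moreover

$$|\mu-\mu'-y|=\sum_{i>j}\theta_i\rho_i\le2^{-j}y.$$

Combining these facts with (3.15) and (3.16), we find for large $j$ that the inequality

$$\inf_{H_n}\beta_n\le(1-R^2+C/j)\,\|\tilde\mu_n-\mu\|^2$$

fails with probability at most $4/j$, averaged over $\theta$. By Fatou's lemma there is a fixed $\theta$ for which the probability of failure tends to zero along a subsequence. ∎

**(V)** *Proof of Theorem 2.* Let $X$ be uniform on $A^\varepsilon$. If $p<5/3$, apply Theorem 4 with $\mu_0(x)=x^2$, $\tilde\mu_n=\hat\mu_n(\cdot\mid\hat h)$, and $\Psi(u)=u^{-q}$ for some $q\in(p,5/3)$. Then $R^2=1$ and $\mu_p$ is a finite constant, which proves the result.

There remains the case $p<(8+2/r)/5$. Choose $\kappa>0$ so that

$$\gamma\equiv(4+1/r)/5-p/2-5\kappa>0 .$$

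Let $x_0$ be the midpoint of $A$, and put $\mu(x)=\{\max(x_0-x,0)\}^3$. Take interior points $x_1>x_2>\cdots$ of $A$ decreasing to $x_0$. For a sample size $n=n_j$, to be chosen, define

$$l_j=n^{-1/5-\kappa},\qquad A_j=[x_j,x_j+l_j],\qquad a_j=\frac{n^{1/2+\kappa}}{nl_j},\qquad\pi_j=\frac{n^{-\kappa}}{nl_j}.$$

The conditional law of $\Delta$ is as follows.

- If $X<x_0$, it is uniform on $[-1,1]$.
- If $X\in A_j$, it equals $a_j$ with probability $1-\pi_j$, and $a_j(1-\pi_j^{-1})$ with probability $\pi_j$.
- Elsewhere it is zero.

The conditional mean is zero. On $A_j$ we have $\mu_p\le2\pi_j(a_j/\pi_j)^p$, and so $\|\mu_p\|_{L^r(A_j)}\le2n_j^{-\gamma}$. We shall take $n_j\ge2^j$, so that $\mu_p\in L^r(A^\varepsilon)$.

Suppose $n_1,\dots,n_{j-1}$ have been chosen. Ignore the later intervals for the moment, and let $n=n_j\to\infty$. Let a prime refer to the model in which $\Delta$ also vanishes on $A_j$. That model does not depend on $n$ and has bounded errors, so Theorem 1 applies to it.

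With probability tending to one, no negative error is observed on $A_j$. Then $Y_i=Y_i'+d_i$, where $d_i=a_j1(X_i\in A_j)$. The total $T=\sum d_i$ is of exact order $n^{1/2+\kappa}$, so $n^{-4/5}=o_p(T^2n^{-9/5})$.

For large $n$, both $\mu$ and the primed responses vanish within $\delta_n$ of $A_j$. Writing $\bar W$ for the weight matrix of $\hat\mu_n$, we therefore have the exact identities

$$\alpha_n=\alpha_n'+\|d\|^2+\|Wd\|^2-2\langle d,Wd\rangle,\qquad\beta_n=\beta_n'+\|\bar Wd\|^2 .$$

Put $b=K(0)/f(x_0)$ and $\Lambda(h)=bT^2/(n^2h)$. By Lemma 2(a), uniformly in $h\in H_n$, each of the non-negative vectors $Wd$ and $\bar Wd$ has sum $\{1+o_p(1)\}T$ and entries at most $\{1+o_p(1)\}bT/(nh)$. Hence

$$\max\{\|Wd\|^2,\ \|\bar Wd\|^2,\ \langle d,Wd\rangle\}\le\{1+o_p(1)\}\Lambda(h).\tag{3.17}$$

Let $h_1=n^{-1/5}/j$, which lies in $H_n$ for large $n$. Since $l_j/h_1\to0$, $nl_j\to\infty$ and $K$ is continuous at zero, we have $\langle d,Wd\rangle=\{1+o_p(1)\}\Lambda(h_1)$ when $h=h_1$. By Theorem 1, $\alpha_n'(h)-\alpha_n'(h_1)\ge-O_p(n^{-4/5})$ uniformly in $h$. Thus, uniformly in $h\ge3h_1$,

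$$\alpha_n(h)-\alpha_n(h_1)\ge\{1+o_p(1)\}\Lambda(h_1)-2\Lambda(h)\ge\{\tfrac13+o_p(1)\}\Lambda(h_1).$$

It follows that $P(\hat h\le3h_1)\to1$.

For $h\le3h_1$, the vector $\bar Wd$ has at most $Cnh_1$ non-zero entries. By the Cauchy–Schwarz inequality, with probability tending to one,

$$\beta_n(\hat h)\ge cT^2/(n^2h_1)=cj\,T^2n^{-9/5}.$$

On the other hand, (3.17) and Theorem 1 give $\beta_n(n^{-1/5})\le\{b+o_p(1)\}T^2n^{-9/5}$. So $P(\mathrm{eff}_n\le C/j)\to1$, where $C$ does not depend on $j$.

Choose $n_j\ge\max(2^j,n_{j-1}+1)$, with $n_0=1$, so large that this probability exceeds $1-1/j$, that $A_j$ lies in $A$ and is disjoint from the earlier intervals, and that $n_{j-1}l_j\le2^{-j}$. A sample of size $n_j$ then meets one of the later intervals with probability $O(2^{-j})$. Hence in the complete model $\mathrm{eff}_{n_j}\to0$ in probability. ∎
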